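# A SHORT PROOF OF THE THRESHOLDING RATES FOR LARGE COVARIANCE MATRICES UNDER LONG MEMORY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shu and Nan obtained convergence rates, in probability and in mean square, for generalized thresholding of the sample covariance matrix of temporally dependent Gaussian data with unknown mean. We give a short proof of their theorem in full. No concentration inequality or earlier thresholding theorem is used, and the only distributional calculation is the moment generating function of a squared standard normal variable. All four rates follow from one finite-sample risk bound, which has explicit constants and does not assume sparsity. The results for correlation matrices, sparsistency and sign-consistency take a few more lines.

*Keywords and phrases:* Large covariance matrix, generalized thresholding, temporal dependence, long memory, oracle inequality.

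## 1. Introduction

Let $X_1,\ldots,X_n$ be jointly Gaussian $p$-dimensional vectors, observed over time, with a common unknown mean $\mu$ and a common covariance matrix $\Sigma=(\sigma_{ij})$. Their sample covariance matrix is

$$
\hat\Sigma=(\hat\sigma_{ij})=\frac1n\sum_{k=1}^nX_kX_k^T-\bar X\bar X^T,\qquad \bar X=\frac1n\sum_{k=1}^nX_k. \tag{1}
$$

For independent observations, a large sparse $\Sigma$ can be estimated consistently by thresholding the entries of (1) [Bickel and Levina (2008); El Karoui (2008); Rothman, Levina and Zhu (2009); Cai and Zhou (2012)]. Thresholding for time series has been studied under functional dependence [Chen, Xu and Wu (2013)], bounded spectral density [Basu and Michailidis (2015)] and strong mixing [Zhang and Gao (2026)]. Theorem 1 of Shu and Nan (2014) covers a class of Gaussian series that need not be stationary and whose autocorrelations may decay as an arbitrarily small power of the lag.

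This article gives a simpler proof of that theorem. We bound the thresholding error, entry by entry, by a deterministic matrix plus a random remainder. One exponential moment then shows that the whole remainder is controlled, in root mean square, by a single diagonal entry of the deterministic matrix. This proves the two mean-square bounds together, and the bounds in probability follow by Markov's inequality.

Section 2 describes the dependence model and compares the argument with earlier ones. Section 3 states the results, and Section 4 proves them.

## 2. Temporal dependence

We first fix the notation. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. A statement with the unsubscripted $\|\cdot\|$ holds for each of the two. We use the elementary facts

$$
\max_{i,j}|A_{ij}|\le\|A\|=\|A^T\|\le\|A\|_F,\qquad \|AB\|\le\|A\|_2\|B\|.
$$

Both norms are monotone: if $|A_{ij}|\le B_{ij}$ for all $i,j$, then $\|A\|\le\|B\|$. For the spectral norm this follows from $|x^TAy|\le\sum_{i,j}|x_i|B_{ij}|y_j|$. The spectral norm of a symmetric matrix is at most its largest absolute row sum. We put $p_n=\max(p,n)$ and write $\mathbf 1(\cdot)$ for an indicator.

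### 2.1. The general model

Let $X=(X_{ik})_{p\times n}$ have columns $X_1,\ldots,X_n$. Throughout, $X$ is Gaussian, possibly degenerate, and each column has mean $\mu$ and covariance $\Sigma$. Denote the $i$th time series by $X^{(i)}=(X_{i1},\ldots,X_{in})^T$ and its $n\times n$ covariance matrix by $C_i$.

Fix an integer $1\le f\le n$ and a number $g\ge0$, both of which may depend on $n$ and $p$. Write $k\equiv l$ when $f$ divides $k-l$. The class $\mathcal A(f,g)$ of Shu and Nan (2014) is defined by

$$
\operatorname{Cov}(X_{ik},X_{jl})=\theta_{ij}^{kl}\sigma_{ij},\qquad
\max_k\sum_{l:\,l\equiv k,\ l\ne k}\ \max_{i,j}|\theta_{ij}^{kl}|\le g.
$$

We need only the case $i=j$, which gives

$$
\sum_{l:\,l\equiv k}|\operatorname{Cov}(X_{ik},X_{il})|\le(1+g)\sigma_{ii}\qquad\text{for all }i,k. \tag{2}
$$

### 2.2. Long memory dependence

Their long memory class $\mathcal B(C,\alpha)$, with $C,\alpha>0$, requires $|\theta_{ij}^{kl}|\le C|k-l|^{-\alpha}$ for $k\ne l$. Each lag occurs at most twice in a sum over $l$, so for every $f$,

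$$
\mathcal B(C,\alpha)\subset\mathcal A(f,g)\qquad\text{whenever}\qquad g\ge2C\sum_{1\le m\le n/f}(mf)^{-\alpha}. \tag{3}
$$

### 2.3. Comparison to existing proofs

Shu and Nan (2014) treat the sample means and the uncentered second moments separately. They split each over the residue classes modulo $f$, polarize the products, and compare every class with an independent sample. The resulting tail bound is inserted into the arguments of Bickel and Levina (2008) and Rothman, Levina and Zhu (2009). The mean-square rates need a further step, in which higher moments of the loss are bounded by Isserlis' theorem.

The shortest earlier route known to us uses the Hanson–Wright inequality [Rudelson and Vershynin (2013)] together with norm bounds on the temporal covariance matrices. Basu and Michailidis (2015, Propositions 2.4 and 5.1) take this route for hard thresholding of centered stationary series, in probability. Shu and Nan (2019, Theorem 1), the closest work to ours, take it for sub-Gaussian linear models with unknown mean. Their mean-square bounds carry the extra condition $p\ge n^c$.

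We keep from these two papers the use of the norm of $C_i$. The proof is shortened in three places.

1. The residue classes enter only through one variance inequality (Lemma 1).
2. The centering stays inside the quadratic form, so the sample mean needs no tail bound. Diagonalizing this form replaces polarization and the appeal to Hanson–Wright (Lemma 2).
3. The loss is bounded on the whole sample space (Lemma 3), and the remainder is compared with the diagonal of $\Sigma$. This removes the matrix decomposition of the thresholding argument, the separate moment bounds on an exceptional event, and any lower bound on $p$.

The individual devices are familiar. Lemma 1 combines the pinching inequality for positive semidefinite matrices with the row sum bound. The calculation in Lemma 2 is the classical one for weighted chi-square sums [see Laurent and Massart (2000)]. Cai and Zhou (2012), for independent data, separate the entries whose error exceeds a multiple of $\min(|\sigma_{ij}|,\tau)$, and Lemma 3 is a deterministic form of that idea. Entrywise domination of the error matrix appears in El Karoui (2008) and Wainwright (2019, Section 6.5). Oracle inequalities for thresholding go back to Donoho and Johnstone (1994), and Rigollet and Tsybakov (2012) give one for covariance matrices under the Frobenius norm. Our contribution is to combine these devices into a direct risk bound. None of the cited results is assumed below.

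## 3. Main results

### 3.1. Generalized thresholding for general dependence

For $0\le q<1$, and with the convention $0^0=0$, let

$$
\mathcal U(q,c_0(p),M_0)=\Big\{\Sigma:\ \sigma_{ii}\le M_0,\ \sum_{j=1}^p|\sigma_{ij}|^q\le c_0(p)\ \text{ for all }i\Big\}.
$$

Following Rothman, Levina and Zhu (2009), let $s_\tau:\mathbb R\to\mathbb R$ be any measurable function such that

(i) $|s_\tau(z)|\le|z|$;  (ii) $s_\tau(z)=0$ for $|z|\le\tau$;  (iii) $|s_\tau(z)-z|\le\tau$.

The estimator is $S_\tau(\hat\Sigma)=(s_\tau(\hat\sigma_{ij}))_{p\times p}$. The following is Theorem 1 of Shu and Nan (2014), with its sufficiently large constant made explicit.

**Theorem 1 (Shu and Nan).** *Suppose that $\tau'=g\log p_n=o(1)$ and that $f\le Kng^2\log p_n$ for a constant $K$ and all large $n$. Let $\tau=M\tau'$ for any constant $M\ge48M_0\sqrt K$. Then, uniformly on $\mathcal U(q,c_0(p),M_0)$ and $\mathcal A(f,g)$,*

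$$
\|S_\tau(\hat\Sigma)-\Sigma\|_2=O_p\big(c_0(p)\tau'^{\,1-q}\big),\qquad
\frac1p\|S_\tau(\hat\Sigma)-\Sigma\|_F^2=O_p\big(c_0(p)\tau'^{\,2-q}\big), \tag{4}
$$

*and*

$$
\big(E\|S_\tau(\hat\Sigma)-\Sigma\|_2^2\big)^{1/2}=O\big(c_0(p)\tau'^{\,1-q}\big),\qquad
\frac1pE\|S_\tau(\hat\Sigma)-\Sigma\|_F^2=O\big(c_0(p)\tau'^{\,2-q}\big). \tag{5}
$$

We deduce it from a finite-sample bound. Choose any $L\ge\log(2p)$ and set

$$
v=\max_i\sigma_{ii},\qquad \kappa=f(1+g),\qquad \varepsilon=\sqrt{\kappa L/n},\qquad
T=\big(\min(|\sigma_{ij}|,\tau)\big)_{p\times p}.
$$

**Theorem 2 (Oracle inequality).** *Assume (2). If $\varepsilon\le1/12$ and $\tau\ge24v\varepsilon$, then in both the spectral and the Frobenius norm,*

$$
E\|S_\tau(\hat\Sigma)-\Sigma\|^2\le36\,\|T\|^2.
$$

When all $\sigma_{ii}>0$, let $R=(\rho_{ij})$ be the correlation matrix and let $\hat\rho_{ij}=\hat\sigma_{ij}/(\hat\sigma_{ii}\hat\sigma_{jj})^{1/2}$. Let $S_\tau(\hat R)$ have entries $s_\tau(\hat\rho_{ij})$ off the diagonal and ones on it. The next two statements recover Corollary 1 and Theorem 2 of Shu and Nan (2014).

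**Corollary 1 (Correlation matrices).** *Let $f,g,\tau'$ be as in Theorem 1 and let $\tau=M\tau'$ for a constant $M\ge96\sqrt K$. Then (4) and (5) hold for $S_\tau(\hat R)-R$, uniformly on $\mathcal A(f,g)$ and on the correlation matrices with $\max_i\sum_j|\rho_{ij}|^q\le c_0(p)$.*

**Corollary 2 (Sparsistency and sign-consistency).** *Assume the conditions of Theorem 1 other than the bound on $\sum_j|\sigma_{ij}|^q$. With probability tending to one, $s_\tau(\hat\sigma_{ij})=0$ for all $(i,j)$ with $\sigma_{ij}=0$, and $s_\tau(\hat\sigma_{ij})\sigma_{ij}>0$ for all $(i,j)$ with $|\sigma_{ij}|>\tau+24M_0\sqrt K\,\tau'$.*

### 3.2. Rates for long memory dependence

By (3), Theorem 1 applies to $\mathcal B(C,\alpha)$ for each admissible pair $(f,g)$. With Theorem 2 there is no need to tune $f$. Taking $f=1$, $L=\log(2p)$ and the smallest $g$ in (3) gives

$$
\varepsilon^2\asymp\log(2p)\times
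\begin{cases}
n^{-\alpha},&0<\alpha<1,\\
n^{-1}\log n,&\alpha=1,\\
n^{-1},&\alpha>1.
\end{cases}
$$

These rates are not new: Shu and Nan (2019, Remark 2) obtain rates at least as good. The remark at the end of Section 4 shows that our proof also yields their sharper rates for Gaussian data.

## 4. Proofs

We begin with three lemmas, on the dependence, the sampling error and the thresholding rule. If $v=0$, then $\hat\Sigma=\Sigma=0$ almost surely and there is nothing to prove, so assume $v>0$.

**Lemma 1.** *Under (2), $\|C_i\|_2\le\kappa v$ for every $i$.*

**Proof.** Write $C_i=(\gamma_{kl})$. For a unit vector $a\in\mathbb R^n$, put $U_r=\sum_{k\equiv r}a_kX_{ik}$. The Cauchy–Schwarz inequality, followed by $|a_ka_l|\le(a_k^2+a_l^2)/2$ and (2), gives

$$
a^TC_ia=\operatorname{Var}\Big(\sum_{r=1}^fU_r\Big)\le f\sum_{r=1}^f\operatorname{Var}(U_r)
=f\sum_{k\equiv l}a_ka_l\gamma_{kl}
\le f\sum_ka_k^2\sum_{l:\,l\equiv k}|\gamma_{kl}|\le\kappa v.\qquad\square
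$$

**Lemma 2.** *Assume (2) and $\varepsilon\le1$. Put $u=12v\varepsilon$, $d_{ij}=\hat\sigma_{ij}-\sigma_{ij}$ and $W_{ij}=|d_{ij}|\,\mathbf 1(|d_{ij}|>u)$. Then for all $i,j$,*

$$
EW_{ij}^2\le4u^2e^{-2L}\le u^2/p^2.
$$

**Proof.** A common shift of the observations does not change $\hat\Sigma$, so take $\mu=0$. Write $X^{(i)}=H_i\xi$, with one standard Gaussian vector $\xi$ for all $i$. Since $H_iH_i^T=C_i$, we have $\|H_i\|_F^2=n\sigma_{ii}\le nv$ and, by Lemma 1, $\|H_i\|_2^2\le\kappa v$.

Let $w=n^{-1/2}(1,\ldots,1)^T$ and let $Q=I-ww^T$ be the centering projection. Then $\hat\sigma_{ij}=\xi^TA\xi$ with $A=H_i^TQH_j/n$. Diagonalizing $(A+A^T)/2$, with eigenvalues $\lambda_m$, gives

$$
d_{ij}\overset d=\sum_m\lambda_m(\xi_m^2-1)-b,\qquad b=\sigma_{ij}-E\hat\sigma_{ij}=w^TH_iH_j^Tw/n.
$$

The last equality holds because, by (1), $b$ is the $(i,j)$ entry of $E\bar X\bar X^T$. Since $\|(A+A^T)/2\|\le\|A\|\le\|H_i\|_2\|H_j\|/n$ and $w$ is a unit vector,

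$$
\max_m|\lambda_m|\le\frac{\kappa v}{n},\qquad |b|\le\frac{\kappa v}{n},\qquad \sum_m\lambda_m^2\le\frac{\kappa v^2}{n}.
$$

With $t=3L/u=L/(4v\varepsilon)$ and $\kappa L/n=\varepsilon^2\le\varepsilon$, these bounds yield

$$
t\max_m|\lambda_m|\le\frac14,\qquad t|b|\le\frac14,\qquad 2t^2\sum_m\lambda_m^2\le\frac L8. \tag{6}
$$

For $|x|\le1/4$,

$$
\log Ee^{x(\xi_1^2-1)}=-x-\tfrac12\log(1-2x)=\sum_{r\ge2}\frac{(2x)^r}{2r}\le\frac{x^2}{1-2|x|}\le2x^2.
$$

By (6) and the independence of the $\xi_m$, therefore,

$$
Ee^{t|d_{ij}|}\le Ee^{td_{ij}}+Ee^{-td_{ij}}\le2e^{1/4+L/8}\le4e^L.
$$

Finally, $3L\ge3\log2>2$, so $y^2\le e^{2(y-1)}\le e^{3L(y-1)}$ for $y>1$. Taking $y=|d_{ij}|/u$, we obtain

$$
EW_{ij}^2\le u^2e^{-3L}Ee^{t|d_{ij}|}\le4u^2e^{-2L}\le u^2/p^2.\qquad\square
$$

**Lemma 3.** *If $\tau\ge2u\ge0$, then for all real $\sigma$ and $d$,*

$$
|s_\tau(\sigma+d)-\sigma|\le3\min(|\sigma|,\tau)+3|d|\,\mathbf 1(|d|>u).
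$$

**Proof.** By (iii), the left side is at most $\tau+|d|$. If $|d|>\tau/2$, this is at most $3|d|$, and $|d|>u$. If $|d|\le\tau/2<|\sigma|$, it is at most $3\tau/2\le3\min(|\sigma|,\tau)$. In the remaining case $|d|$ and $|\sigma|$ are both at most $\tau/2$, and by (ii) the left side equals $|\sigma|=\min(|\sigma|,\tau)$. $\square$

**Proof of Theorem 2.** Take $u$ and $W=(W_{ij})$ from Lemma 2. The hypotheses say that $u\le v$ and $2u\le\tau$. Lemma 3 and the monotonicity of the norms give

$$
\|S_\tau(\hat\Sigma)-\Sigma\|\le3\|T\|+3\|W\|_F.
$$

The number $\min(v,\tau)$ is a diagonal entry of $T$. Hence, by Lemma 2,

$$
E\|W\|_F^2\le u^2\le\min(v,\tau)^2\le\|T\|^2.
$$

It follows that $E\|S_\tau(\hat\Sigma)-\Sigma\|^2\le18\|T\|^2+18E\|W\|_F^2\le36\|T\|^2$. $\square$

**Proof of Theorem 1.** Take $L=2\log p_n$, which is at least $\log(2p)$ for $n\ge2$. For large $n$ we have $g\le1$, and so

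$$
\varepsilon^2\le\frac{4f\log p_n}{n}\le4K\tau'^{\,2}=o(1). \tag{7}
$$

Thus $\varepsilon\le1/12$ and $24v\varepsilon\le48M_0\sqrt K\,\tau'\le\tau$ for all $n$ beyond an index that does not depend on the distribution in the class. Theorem 2 then applies. Since $T_{ij}^r\le|\sigma_{ij}|^q\tau^{r-q}$ for $r=1,2$, summing along rows gives

$$
\|T\|_2\le c_0(p)\tau^{1-q},\qquad \frac1p\|T\|_F^2\le c_0(p)\tau^{2-q}. \tag{8}
$$

This proves (5), and Markov's inequality gives (4). $\square$

**Proof of Corollary 1.** Rescaling the time series changes neither $\hat R$ nor (2), so assume $\Sigma=R$ and $v=1$. Take $L=2\log p_n$ and $n$ large. By (7), $u\le1$ and $4u\le\tau$. Each $\hat\sigma_{ii}$ is a nonnegative Gaussian quadratic form with mean at least $1-\kappa/n>0$, so it is positive almost surely.

Now $|\hat\rho_{ij}|\le1$, and $(\hat\sigma_{ii}\hat\sigma_{jj})^{1/2}$ lies between $\hat\sigma_{ii}$ and $\hat\sigma_{jj}$. Therefore

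$$
|\hat\rho_{ij}-\rho_{ij}|\le\big|1-(\hat\sigma_{ii}\hat\sigma_{jj})^{1/2}\big|+|d_{ij}|\le2\max(|d_{ii}|,|d_{jj}|,|d_{ij}|).
$$

Put $V_{ij}=|\hat\rho_{ij}-\rho_{ij}|\,\mathbf 1(|\hat\rho_{ij}-\rho_{ij}|>2u)$. Then $V_{ij}\le2\max(W_{ii},W_{jj},W_{ij})$, so Lemma 2 gives $E\|V\|_F^2\le12u^2\le12\|T\|^2$.

The diagonal of $S_\tau(\hat R)-R$ is zero. Applying Lemma 3 off the diagonal, with $2u$ in place of $u$, gives $\|S_\tau(\hat R)-R\|\le3\|T\|+3\|V\|_F$. Hence $E\|S_\tau(\hat R)-R\|^2\le234\|T\|^2$, and (8) and Markov's inequality finish the proof. $\square$

**Proof of Corollary 2.** With $L=2\log p_n$ and $n$ large, Lemma 2 gives

$$
P\Big(\max_{i,j}|d_{ij}|>u\Big)\le u^{-2}E\|W\|_F^2\le4p_n^{-2}.
$$

By (7), $u\le24M_0\sqrt K\,\tau'\le\tau$. On the event that all $|d_{ij}|\le u$, the first assertion follows from (ii). The second follows from (iii), which gives $|s_\tau(\hat\sigma_{ij})-\sigma_{ij}|\le\tau+u<|\sigma_{ij}|$. $\square$

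**Remark.** In place of (2), Shu and Nan (2019) assume $\|C_i\|_2\le g_2\sigma_{ii}$ and $\|C_i\|_F^2\le ng_F\sigma_{ii}^2$. Under these conditions Theorem 2 holds with

$$
\varepsilon=\max\big\{g_2L/n,\ \sqrt{g_FL/n}\big\}.
$$

Indeed, the dependence is used only to obtain (6). Here $|\lambda_m|$ and $|b|$ are at most $g_2v/n$, and

$$
\sum_m\lambda_m^2\le\|A\|_F^2=\frac{\operatorname{tr}(QC_iQC_j)}{n^2}\le\frac{\|C_i\|_F\|C_j\|_F}{n^2}\le\frac{g_Fv^2}{n},
$$

so (6) holds again. With $L=\log(2p)$, this proves the spectral and Frobenius bounds of their Theorem 1 for Gaussian data, without the condition $p\ge n^c$. We do not treat the non-Gaussian models of that paper.

## References

Basu, S. and Michailidis, G. (2015). Regularized estimation in sparse high-dimensional time series models. *Ann. Statist.* **43** 1535–1567.

Bickel, P. J. and Levina, E. (2008). Covariance regularization by thresholding. *Ann. Statist.* **36** 2577–2604.

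Cai, T. T. and Zhou, H. H. (2012). Optimal rates of convergence for sparse covariance matrix estimation. *Ann. Statist.* **40** 2389–2420.

Chen, X., Xu, M. and Wu, W. B. (2013). Covariance and precision matrix estimation for high-dimensional time series. *Ann. Statist.* **41** 2994–3021.

Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* **81** 425–455.

El Karoui, N. (2008). Operator norm consistent estimation of large-dimensional sparse covariance matrices. *Ann. Statist.* **36** 2717–2756.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* **28** 1302–1338.

Rigollet, P. and Tsybakov, A. B. (2012). Estimation of covariance matrices under sparsity constraints. arXiv:1205.1210.

Rothman, A. J., Levina, E. and Zhu, J. (2009). Generalized thresholding of large covariance matrices. *J. Amer. Statist. Assoc.* **104** 177–186.

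Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* **18** no. 82.

Shu, H. and Nan, B. (2014). Large covariance/correlation matrix estimation for long memory temporal data. Preprint, early version of arXiv:1412.5059.

Shu, H. and Nan, B. (2019). Estimation of large covariance and precision matrices from temporally dependent observations. *Ann. Statist.* **47** 1321–1350.

Wainwright, M. J. (2019). *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press, Cambridge.

Zhang, W. and Gao, Z. (2026). Adaptive long-run variance thresholding for sparse covariance estimation in high-dimensional time series. arXiv:2605.14491.
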